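\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\BB}{\mathbb B}
\newcommand{\JJ}{\mathcal J}

\begin{document}

\title{Model-Free Control with Exactly Minimax Ultimate Error for Saturated Servo Actuator Chains with Unknown Constant Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric, hydraulic, and pneumatic servo actuators can be written as a chain of scalar layers driven by a bounded input. This paper determines how accurately such a chain can track without a model. The chain has any known length and an exactly measured state. Its gains are constants of unknown size and sign, and the lumped uncertainty in each layer stays in an unknown bounded interval. The input limits must exceed the matched uncertainty by an unknown positive margin, which is necessary for global tracking. Under these assumptions, one controller achieves from every initial state an ultimate position error of at most $R^*$. Here $R^*$ is the least worst-case error available to a causal controller that knows the gains, the intervals, and the current disturbance. The result also holds under asymptotic limits on current or pressure, whenever these can be met. Convergence to any larger radius is exponential between polynomially many restarts, uniformly over disturbances and bounded sets of initial states. The controller is a relay with a vanishing sampling period that solves convex programs on stored data. The results are theoretical.
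\end{abstract}

\section{Introduction}
Industrial servo axes are usually commissioned without an accurate model. Electrically, hydraulically, and pneumatically driven actuators (EDAs, HDAs, and PDAs) share a layered structure: a bounded command changes a current or a pressure, which in turn accelerates the load. Load forces act in a different layer from the command. A bounded command therefore cannot cancel them, and some position error remains.

Shahna and Mattila \cite{grc} put the three families into one form with unknown positive constant gains and uncertainties of unknown size. Their main result is that a generic robust control drives the tracking errors exponentially to a ball. The radius comes from Lyapunov estimates and is not compared with the smallest possible one. Their proof also assumes that the uncertainties stay bounded after division by a saturation factor that depends on the closed-loop commands. It gives no condition relating the disturbances to the input limits.

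Other designs cover wider nonlinear classes, but do not establish optimal accuracy. Input-constrained funnel control widens the error bound during saturation, and that bound is proved to stay bounded for sufficiently large input limits \cite{berger}. Recent prescribed-performance schemes require a sufficient feasibility condition \cite{trakas}, a bounded-input bounded-state plant \cite{ni}, or known uncertainty bounds \cite{dong}. For saturated integrator chains with known gains, global stabilization goes back to \cite{teel}, and boundedness under mismatched disturbances is proved in \cite{wang,chitour}.

The closest optimality results are in discrete time. Sokolov \cite{sok13,sok21} approaches the known-plant tracking error, without input limits, by using the control criterion to select among models consistent with the data. Consistent model chasing \cite{ho21} gives finitely many violations of a specified objective, given a compact parameter set and a robust controller for each model. It is exactly minimax for a scalar plant with unconstrained input and known disturbance bound \cite{ho26}.

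This paper constructs a minimax generic control (MGC) for chains with constant nonzero gains, exact state measurements, bounded lumped uncertainties, and a positive input margin. Its contributions are as follows. 1) The residual radius of \cite{grc} is replaced by the exact known-plant minimax radius $R^*$, with no loss factor, no tolerance, and no prior bounds or signs. 2) The result is global, and the margin condition is necessary. 3) Feasible limits on inner layers are met asymptotically, at the radius that is optimal under those limits. 4) An exponential estimate holds between a bounded number of restarts, and no controller that is optimal for all plants can dispense with restarts. 5) Without inner limits, $R^*$ is evaluated up to a factor depending only on the chain length. We know of no earlier model-free controller with property 1) under saturation.

Several tools are borrowed. Optimistic model selection follows \cite{sok13,sok21}. Updating only when a target inequality fails is Yakubovich's method \cite{ffy}, and counting failures by packing appears in \cite{ho21}. The invariant sets are those of differential games \cite{ks,bm}. The Lyapunov function combines Korobov's controllability function \cite{korobov} with interpolation between two invariant sets \cite{nguyen}. Three steps are specific to this paper. Models and their invariant sets are made jointly convex by using products of gains as parameters. Updates proportional to the current Lyapunov value remove the tolerance. Finally, finitely many probes replace a prior parameter set.

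\section{EDA, HDA, and PDA Mechanisms}
We recall the models of \cite{grc} in reduced form. Let $x_L$ be the load position, $M$ the inertia, and $f_L$ the load force including friction. An EDA with torque-producing current $i$ satisfies
\begin{equation}\label{eda}
M\ddot x_L=k_ti-f_L,\qquad L_a\frac{di}{dt}=u-R_ai-k_e\dot x_L .
\end{equation}
The d-axis current of a three-phase motor has its own input and is regulated separately. In an HDA, the load pressure $P_l$ replaces the current, and a slow spool $x_v$ adds one layer. A linearized PDA is of third order. Table~\ref{tab} lists the resulting chains. In the unified equations of \cite{grc}, position and velocity are driven directly by a saturated torque command, which is the first row.

\begin{table}[h]
\caption{Actuators as chains of $n$ layers}\label{tab}
\centering
\begin{tabular}{lccl}
\toprule
Mechanism & $n$ & States & Input\\
\midrule
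Torque-commanded axis & 2 & $x_L,\dot x_L$ & torque\\
EDA & 3 & $x_L,\dot x_L,i$ & voltage\\
HDA & 3 & $x_L,\dot x_L,P_l$ & valve\\
HDA with spool & 4 & $x_L,\dot x_L,P_l,x_v$ & valve\\
PDA & 3 & $x_L,\dot x_L,\ddot x_L$ & valve\\
\bottomrule
\end{tabular}
\end{table}

Friction, leakage, resistive drop, and back electromotive force are placed in the uncertainty terms below. As in \cite{grc}, their boundedness is an assumption.

\section{Unified Formulation and Control Design}
\subsection{Generic Actuator Model and Benchmark}
For $n\ge2$, consider
\begin{equation}\label{plant}
\begin{aligned}
\dot x_j&=\alpha_jx_{j+1}+F_j(x,t)+D_j(t),\quad j<n,\\
\dot x_n&=\alpha_nu+F_n(x,t)+D_n(t),
\end{aligned}
\end{equation}
with $u\in[u_{\min},u_{\max}]$. The constants $\alpha_j\ne0$ are unknown, and $x$ is measured exactly. The tracking error is $e=x_1-x_d$, and we write $z=(e,x_2,\dots,x_n)$.

The designer supplies globally Lipschitz signals $y_1=x_d,y_2,\dots,y_n$, of which $y_2,\dots,y_n$ are bounded. Natural choices are $y_j=x_d^{(j-1)}$ or $y_j=0$. The designer may also prescribe compact intervals $I_j$ for the states $x_j$, $j\in\JJ\subset\{2,\dots,n\}$. For these layers we require $y_j=0$. The set $\JJ$ may be empty. With $A_1^*=1$ and $y_{n+1}=0$, define
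\begin{equation}
\begin{aligned}
A_j^*&=\alpha_1\cdots\alpha_{j-1},\\
w_j&=A_j^*(F_j+D_j)+y_{j+1}-\dot y_j .
\end{aligned}
\end{equation}

\begin{assumption}\label{a1}
Along the solution, $w$ is measurable and takes values in an unknown compact box $W=\prod_j[w_j^-,w_j^+]$.
\end{assumption}

We call $(\alpha,W)$ the \emph{plant} and treat $w$ as an arbitrary signal in $W$. Each $F_j+D_j$ is then bounded. Put $c_1^*=0$. For $j<n$, let $c_{j+1}^*$ and $B_j^*$ be the midpoint and half-width of $[w_j^-,w_j^+]$. The coordinates $\xi_j^*=A_j^*x_j+c_j^*-y_j$ satisfy $\xi_1^*=e$ and
\begin{equation}\label{normal}
\dot\xi_j^*=\xi_{j+1}^*+d_j\ \ (j<n),\qquad \dot\xi_n^*=A_{n+1}^*u+w_n,
\end{equation}
where $d_j=w_j-c_{j+1}^*\in[-B_j^*,B_j^*]$. Label the two extreme inputs $u_\pm^*$ so that $A_{n+1}^*u_+^*>A_{n+1}^*u_-^*$. The guaranteed upward and downward rates of $\xi_n^*$ are
\begin{equation}
m_+^*=A_{n+1}^*u_+^*+w_n^-,\quad m_-^*=-A_{n+1}^*u_-^*-w_n^+ .
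\end{equation}

\begin{assumption}\label{a2}
The unknown margin $m^*=\min(m_+^*,m_-^*)$ is positive.
\end{assumption}

This assumption is necessary for global boundedness. If $m_-^*\le0$, take $w_n=w_n^+$, $d_j=0$, and $\xi_n^*(0)>0$. Then $\xi_n^*$ never decreases and $e\to\infty$ under every input. The case $m_+^*\le0$ is symmetric.

An \emph{informed strategy} is a map from signals $w$ to measurable inputs in $[u_{\min},u_{\max}]$ such that $u$ on $[0,t]$ depends only on $w$ on $[0,t]$. It may be designed for the particular plant. Let $R^*$ be the infimum of all $R$ for which some informed strategy, from some initial state, achieves
\begin{equation}\label{goal}
\limsup_{t\to\infty}|e(t)|\le R,\quad \dist(x_j(t),I_j)\to0\ \ (j\in\JJ)
\end{equation}
for every $w$ in $W$. No causal controller can guarantee a smaller radius for this uncertainty class.

\subsection{Invariant Sets of the Chain}
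Let $S$ be the shift matrix, $S\xi=(\xi_2,\dots,\xi_n,0)$. Let $v_j$ be the unit vectors and $\BB$ the closed unit ball. For a nonempty compact convex set $K$, put
\[
\sigma_K(p)=\max_{\kappa\in K}p^\top\kappa,\qquad r(K)=\max_{\kappa\in K}|\kappa_1| .
\]
Sums of sets are Minkowski sums, under which $\sigma_K$ is additive. We use Blaschke's theorem: a uniformly bounded sequence of such sets has a subsequence converging to such a set in the Hausdorff metric \cite{schneider}. Constants $C_n$ depend only on $n$.

A \emph{hypothesis} is a vector
\[
\theta=(A_2,\dots,A_n,c_2,\dots,c_n,B_1,\dots,B_{n-1},m_+,m_-)
\]
in $\mathbb R^{3n-1}$ with $A_j\ne0$, $B_j\ge0$, and $m_\pm>0$, together with a labeling $u_\pm$ of the extreme inputs. The labeling and the signs of the $A_j$ form its \emph{orientation}. Put $A_1=1$, $c_1=0$, and $m=\min(m_+,m_-)$. The starred quantities form the true hypothesis $\theta^*$. With $(s)_+=\max(s,0)$, define
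\begin{equation}
\begin{aligned}
b_\theta(p)&=\sum_{j<n}B_j|p_j|-m_-(p_n)_+-m_+(-p_n)_+,\\
H_\theta(\xi,p)&=p^\top S\xi+b_\theta(p).
\end{aligned}
\end{equation}
We call $K$ a \emph{barrier} for $\theta$ if $H_\theta(\kappa,p)\le0$ whenever $\kappa\in K$ and $p^\top\kappa=\sigma_K(p)$. The pair $(\theta,K)$ is \emph{admissible} if, in addition, $\kappa_j\in A_jI_j+c_j$ for all $\kappa\in K$ and $j\in\JJ$. Its \emph{radius} is $r(K)$.

\begin{lemma}\label{l1}
A set $K$ is a barrier for $\theta$ if and only if every $C^1$ curve $p$ on any interval $[0,T]$ satisfies
\begin{equation}\label{int}
\big[\sigma_K(p)\big]_0^T+\int_0^Tb_\theta(p)\,dt\le\int_0^T\sigma_K(\dot p-S^\top p)\,dt .
\end{equation}
It suffices to check curves with $\dot p=S^\top p$. Every barrier satisfies, for all $T>0$,
\begin{gather}
r(K)\ge\sum_{j<n}B_j\frac{T^j}{j!}-\frac{mT^n}{2\,n!},\label{low}\\
K\subset C_n\,(r(K)+m_++m_-)\,\BB .\label{size}
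\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $K$ be a barrier. The function $\sigma_K(p(t))$ is Lipschitz. At a point of differentiability, take a maximizer $\kappa$. The nonnegative function $\sigma_K(p(\cdot))-p(\cdot)^\top\kappa$ vanishes there, so
\[
\tfrac{d}{dt}\sigma_K(p)=\dot p^\top\kappa\le\sigma_K(\dot p-S^\top p)-b_\theta(p).
\]
Integration gives \eqref{int}. Conversely, let $\kappa$ maximize $p_0^\top\kappa$ and take $p(t)=\exp(S^\top t)p_0$. Then \eqref{int} gives $(p(T)-p_0)^\top\kappa+\int_0^Tb_\theta(p)\,dt\le0$. Divide by $T$ and let $T\to0$.

For \eqref{low}, we may assume $m=m_-$, because replacing $K$ by $-K$ exchanges $m_+$ and $m_-$. The set $K$ contains a point with $\kappa_{j+1}=B_j$ for all $j<n$. Otherwise, separation gives $p$ with $p_n=0$ and $\sum_{j<n}p_j(\kappa_{j+1}-B_j)>0$ on $K$. Then $H_\theta(\cdot,p)>0$ on all of $K$, which is impossible. Now apply \eqref{int} to $p_j(t)=t^{j-1}/(j-1)!$. With $\Sigma=\sum_{j<n}B_jT^j/j!$, we have
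\[
\sigma_K(p(T))\ge\Sigma-r(K),\qquad \sigma_K(p(0))\le r(K),
\]
and $\int_0^Tb_\theta(p)\,dt=\Sigma-mT^n/n!$. This proves \eqref{low}.

For \eqref{size}, take $p=(\varphi^{(n-1)},\dots,\dot\varphi,\varphi)$, where $\varphi$ is a polynomial with $p(0)=0$ and $p(1)=\pm v_j$. Since $\dot p-S^\top p=\varphi^{(n)}v_1$, \eqref{int} bounds $\sigma_K(\pm v_j)$ by $r(K)\int_0^1|\varphi^{(n)}|+(m_++m_-)\int_0^1|\varphi|$.
\end{IEEEproof}

Inequality \eqref{int} is linear in $(\sigma_K,B,m_\pm)$. Hence admissible pairs of one orientation form a convex set, on which $r$ is convex. Admissibility also passes to limits in which $A_j\neq0$ and $m_\pm>0$.

The next lemma is Korobov's construction \cite{korobov}. Let $G=\operatorname{diag}(n,\dots,1)$.

\begin{lemma}\label{l2}
There is an ellipsoid $E$ centered at $0$ with the following property. For each $\mu>0$, the sets $\mu\lambda^GE$, $\lambda>0$, are the sublevel sets $\{N_\mu\le\lambda\}$ of a function $N_\mu$ that is smooth off the origin and satisfies there
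\begin{equation}\label{kor}
\begin{gathered}
\nabla N_\mu^\top S\xi-\mu|\partial_nN_\mu|\le-1,\\
|\partial_jN_\mu|\le C_n\mu^{-1}N_\mu^{\,j-n}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Y(t)=\exp(-St)v_nv_n^\top\exp(-S^\top t)$, $Q_0=\int_0^1Y\,dt$, and $Q=\int_0^1(1-t)Y\,dt$. Both matrices are positive definite by controllability. Integration by parts gives $SQ+QS^\top=v_nv_n^\top-Q_0$. The entry $Y_{ij}$ is a multiple of $t^{2n-i-j}$, so $GQ+QG=Q_0$.

Put $P=Q^{-1}$ and $E=\{\chi:\chi^\top P\chi\le4/P_{nn}\}$. For $\chi\in\partial E$ and $q=P\chi$, Cauchy--Schwarz gives $|q_n|\le2$. Therefore
\[
\begin{gathered}
q^\top G\chi=\tfrac12q^\top Q_0q>0,\\
q^\top S\chi=\tfrac12q_n^2-q^\top G\chi\le|q_n|-q^\top G\chi .
\end{gathered}
\]
By the first line, each $\xi\ne0$ has a unique $\lambda=N_1(\xi)$ with $\chi=\lambda^{-G}\xi\in\partial E$. Implicit differentiation gives $\nabla N_1=\lambda\,\lambda^{-G}q/(q^\top G\chi)$. Since $\lambda^{-G}S\lambda^G=S/\lambda$, we obtain \eqref{kor} for $\mu=1$. Set $N_1(0)=0$ and $N_\mu(\xi)=N_1(\xi/\mu)$.
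\end{IEEEproof}

By \eqref{kor}, the ellipsoid $\{N_m\le\lambda\}$ is a barrier for $\theta$ when $\lambda=\max_{j<n}(nC_nB_j/m)^{1/(n-j)}$. It reduces to the barrier $\{0\}$ if all $B_j$ vanish. Thus every hypothesis has a barrier with
\begin{equation}\label{up}
r(K)\le C_n\max_{j<n}B_j(B_j/m)^{j/(n-j)} .
\end{equation}
No informed strategy does better than the best barrier.

\begin{lemma}\label{l3}
If $R^*<\infty$, there is an admissible pair $(\theta^*,K^*)$ with $r(K^*)\le R^*$.
\end{lemma}

\begin{IEEEproof}
Fix $\varepsilon\in(0,1]$ and a strategy achieving \eqref{goal} with $R=R^*+\varepsilon$. Call a state \emph{good} if $|e|\le R^*+2\varepsilon$ and $\dist(x_j,I_j)\le\varepsilon$ for $j\in\JJ$.

There is a finite disturbance history after which every continuation produces only good states. Otherwise we could repeatedly extend the history by one time unit and then continue it to a state that is not good. By causality, the resulting disturbance would violate \eqref{goal}.

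Let $Z$ be the set of all values of $\xi^*$ reached after that history. By \eqref{normal}, on $[t,t+1]$ the function $e$ differs by a uniformly bounded amount from the polynomial with Taylor data $\xi^*(t)$. Since $|e|\le R^*+2$ there, $Z$ is bounded independently of $\varepsilon$. Let $K_\varepsilon$ be its closed convex hull.

Take $\xi^*(t)\in Z$, $T>0$, and $p(s)=\exp(S^\top s)p_0$. Continue the disturbance as follows. At time $t+T-s$, put $d_j=B_j^*\operatorname{sign}p_j(s)$. Put $w_n=w_n^+$ if $p_n(s)>0$, and $w_n=w_n^-$ otherwise. For any input, variation of constants gives
\[
p_0^\top\xi^*(t+T)\ge p(T)^\top\xi^*(t)+\int_0^Tb_{\theta^*}(p)\,ds .
\]
The left side is at most $\sigma_{K_\varepsilon}(p_0)$. Taking the supremum over $Z$ shows, by Lemma~\ref{l1}, that $K_\varepsilon$ is a barrier. A Hausdorff limit along $\varepsilon\to0$ is the required $K^*$.
\end{IEEEproof}

\subsection{The MGC Framework}
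The input is constant on each \emph{sample} $[t_k,t_{k+1})$, where $t_0=0$ and $h_k=t_{k+1}-t_k=(k+1)^{-1/2}$. A bar with superscript $k$ denotes the mean over sample $k$. For a hypothesis $\theta$, define
\begin{equation}
\begin{aligned}
\xi_j(\theta,t)&=A_jx_j(t)+c_j-y_j(t),\\
g^k(\theta)&=\frac{\xi(\theta,t_{k+1})-\xi(\theta,t_k)}{h_k}-S\bar\xi^{\,k}(\theta).
\end{aligned}
\end{equation}
Both are computed from measurements and are affine in $\theta$. We say that $\theta$ \emph{explains} sample $k$ if
\begin{equation}\label{expl}
|g_j^k|\le B_j\ \ (j<n),\qquad \pm g_n^k\ge m_\pm\ \text{ when }u=u_\pm .
\end{equation}
By \eqref{normal}, $\theta^*$ explains every sample. An admissible pair is \emph{feasible} at $t_k$ if its hypothesis explains all earlier samples. It is \emph{optimistic} if it has the least radius among all feasible pairs. Finding such a pair is one convex program per orientation. The excitation recorded so far is measured by
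\[
X_k=\min_{2\le j\le n}\ \max_{i<k}|\bar x_j^{\,i}-\bar x_j^{\,0}| .
\]

The controller runs in epochs $\ell=1,2,\dots$. Let $\Omega_\ell$ be the set of pairs with
\[
|A_j|,m_\pm\in[1/\ell,\ell],\quad |c_j|,B_j\le\ell,\quad K\subset\ell\BB .
\]
In epoch $\ell$, put $N=N_{1/\ell}$ and $L=\{N\le\lambda_\ell\}$. Choose $\lambda_\ell\ge1$ so large that $L\supset2\ell\BB$ and $\ell\sum_{j<n}|\partial_jN|\le\frac12$ wherever $N\ge\lambda_\ell$. By \eqref{kor}, every pair in $\Omega_\ell$ satisfies
\begin{equation}\label{outer}
H_\theta(\xi,\nabla N(\xi))\le-\tfrac12\quad\text{if }N(\xi)\ge\lambda_\ell .
\end{equation}
The following constants depend only on $n$ and $\ell$:
\[
\nu=\min_{\partial L}\frac1{2|\nabla N|},\ \ \Lambda=\max_{\chi\in L}|\chi|,\ \ a_\ell=\min\Big\{\frac14,\frac{\nu}{4\Lambda}\Big\}.
\]
For the current pair $(\theta,K)$, let $L_s=(1-s)K+sL$ and introduce the Lyapunov function
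\begin{equation}
V(\xi)=\begin{cases}\min\{s\in[0,1]:\xi\in L_s\},&\xi\in L,\\ 1+N(\xi)-\lambda_\ell,&\xi\notin L.\end{cases}
\end{equation}
For every unit vector $q$,
\begin{equation}\label{gap}
\ell\le\sigma_L(q)-\sigma_K(q)\le2\Lambda .
\end{equation}
At time $t_k$, write $\xi=\xi(\theta,t_k)$ and $V_k=V(\xi)$. If $V_k>1$, put $p=\nabla N(\xi)$. If $0<V_k\le1$, minimality places $\xi$ on the boundary of $L_{V_k}$, and $p$ is an outer unit normal there. If $V_k=0$, put $p=0$. The control law is
\begin{equation}\label{law}
u=u_-\ \text{ if }p_n>0,\qquad u=u_+\ \text{ otherwise}.
\end{equation}
With $\xi^+=\xi(\theta,t_{k+1})$, the sample \emph{succeeds} if
\begin{equation}\label{test}
\begin{aligned}
N(\xi^+)&\le N(\xi)-a_\ell h_k&&\text{when }V_k>1,\\
V(\xi^+)&\le(1-a_\ell h_k)V_k&&\text{when }V_k\le1,
\end{aligned}
\end{equation}
and \emph{fails} otherwise.

The MGC applies $u_{\min}$ on sample $0$, sets $\ell=1$, and proceeds as follows. Ties are broken by any fixed rule.
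\begin{enumerate}
\item \emph{Probe.} Hold $u_{\max}$ until $X_k\ge\ell$. This takes no time if the inequality already holds.
\item \emph{Select.} Choose an optimistic pair $(\theta,K)$ that lies in $\Omega_\ell$. If there is none, increase $\ell$ by one and go to 1).
\item \emph{Regulate.} Apply \eqref{law} until some sample $k$ fails.
\item \emph{Adapt.} At $t_{k+1}$, choose an optimistic pair $(\theta^\circ,K^\circ)$ that lies in $\Omega_\ell$ and has the orientation of $\theta$. If there is none, increase $\ell$ by one and go to 1). Otherwise put $\gamma=\min(V_k,1)$, update
\begin{equation}\label{upd}
(\theta,K)\leftarrow(1-\gamma)(\theta,K)+\gamma(\theta^\circ,K^\circ),
\end{equation}
and go to 3).
\end{enumerate}
Besides the measurements, the design uses only $n$, the input limits, the signals $y_j$, and the intervals $I_j$.

\subsection{Stability and Optimality}
Let Assumptions \ref{a1} and \ref{a2} hold. Fix any admissible pair $(\theta^*,K^*)$, put $r^*=r(K^*)$, and let $|z(0)|\le\rho$. Below, constants depend on the plant, the limits, $K^*$, $\rho$, and the bounds on $y_2,\dots,y_n$ and $\dot y_1,\dots,\dot y_n$. They never depend on $w$, $k$, or $\eta$.

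The pair $(\theta^*,K^*)$ is always feasible, so optimistic pairs have radius at most $r^*$. By convexity, the current pair is always admissible, lies in $\Omega_\ell$, and satisfies
\begin{equation}\label{rad}
r(K)\le r^* .
\end{equation}

\begin{lemma}\label{l4}
The epoch index never exceeds a constant $\ell^*$.
\end{lemma}

\begin{IEEEproof}
Let $X_k\ge1$, so both extreme inputs have been used. Let $(\theta,K)$ be feasible with $r(K)\le r^*$. Put $\beta_j=A_j/A_j^*$ and $\beta=\max_j|\beta_j|$, noting that $\beta_1=1$. From \eqref{plant}, for $j<n$,
\begin{align}
g_j^i(\theta)&=A_{j+1}^*(\beta_j-\beta_{j+1})\bar x_{j+1}^{\,i}-c_{j+1}+O(\beta),\label{gj}\\
g_n^i(\theta)&=g_n^i(\theta^*)+O(|\beta_n-1|).\label{gn}
\end{align}
By \eqref{expl} and \eqref{gn}, $m_\pm\le C\beta$. Then \eqref{low} with $T=1$ gives $B_j\le C\beta$. Subtracting \eqref{gj} for sample $0$ from \eqref{gj} for sample $i$ yields $|\beta_j-\beta_{j+1}|\le C\beta/X_k$. Hence $|\beta_j-1|\le C\beta/X_k$ for all $j$.

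Once $X_k$ exceeds a suitable constant, it follows that $\beta\le2$, that $|\beta_j-1|\le\frac12$, and that the last term of \eqref{gn} is at most $m^*/2$ in modulus. So $\theta$ has the true orientation. Moreover, replacing $m_\pm$ by $\max(m_\pm,m^*/2)$ preserves \eqref{expl}. It also preserves the barrier property, since $b_\theta$ can only decrease. Equation \eqref{gj} for sample $0$ bounds the $c_j$, and \eqref{size} bounds $K$. The modified pair therefore lies in a fixed $\Omega_{\ell^*}$ and has the same radius. Take $\ell^*$ larger than the threshold required of $X_k$.

For $X_k\ge\ell^*$, the feasible pairs in $\Omega_{\ell^*}$ form a nonempty compact set, so one of them minimizes $r$. By the preceding paragraph it is optimistic, and all optimistic pairs have the true orientation. Thus epoch $\ell^*$, if reached, never ends.
\end{IEEEproof}

Constants may now be taken uniform in $\ell$. Within an epoch, let $\Theta_k$ be the set of hypotheses that have the current orientation and explain samples $0,\dots,k-1$. These sets are convex and decrease with $k$.

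\begin{lemma}\label{l5}
There is a constant $\delta\in(0,1]$ such that the following holds for every $\eta\in(0,1]$. A regulation sample $k$ succeeds if $V_k\ge\eta$, $h_k\le\delta\eta^2$, and $|\theta-\theta'|\le\delta\eta$ for some $\theta'\in\Theta_{k+1}$.
\end{lemma}

\begin{IEEEproof}
Write $h=h_k$, $\zeta=1+N(\xi)$, and $f=(\xi^+-\xi)/h$. By Lemma~\ref{l2}, $|\xi_j|\le C\zeta^{n+1-j}$. Since $|A_j|\ge1/\ell$, the same bound holds for $x_j(t_k)$, $j\ge2$. Integrate \eqref{plant} from the last layer to the first. Throughout the sample, $|\dot x_j|$, $|\dot\xi_j|$, and, for $j<n$, $|x_{j+1}|$ are then at most $C\zeta^{n-j}$. Consequently $|f_j|\le C\zeta^{n-j}$ and
\[
f_j=(S\xi)_j+g_j^k(\theta')+O\big((h+|\theta-\theta'|)\zeta^{n-j}\big).
\]
By \eqref{expl} and \eqref{law}, $p^\top g^k(\theta')\le b_{\theta'}(p)$. Thus
\begin{equation}\label{pf}
p^\top f\le H_\theta(\xi,p)+C\delta\eta\sum_j|p_j|\zeta^{n-j}.
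\end{equation}

\emph{Case $V_k>1$.} Put $\lambda=N(\xi)\ge1$. By \eqref{kor}, the sum in \eqref{pf} is bounded. So \eqref{outer} gives $p^\top f\le-\frac12+C\delta$. We have $N(\xi^+)=\lambda N(\lambda^{-G}\xi+h\lambda^{-G}f)$ and $|\lambda^{-G}f|\le C/\lambda$. For small $\delta$, Taylor's formula near the compact set $\{N=1\}$ gives
\[
N(\xi^+)\le\lambda+hp^\top f+Ch^2/\lambda\le\lambda-h/4 .
\]

\emph{Case $s=V_k\in[\eta,1]$.} Here $\zeta$ and $f$ are bounded. Write $\xi=(1-s)\kappa+s\chi$ with $\kappa\in K$ and $\chi\in L$. The vector $p$ is normal to $L$ at $\chi$ and, if $s<1$, to $K$ at $\kappa$. Since $H_\theta$ is affine in its first argument,
\[
H_\theta(\xi,p)=(1-s)H_\theta(\kappa,p)+sH_\theta(\chi,p)\le-s\nu .
\]
For small $\delta$, \eqref{pf} therefore gives $p^\top f\le-\frac34s\nu$.

The ellipsoid $L$ has an inner tangent ball of a fixed radius $\varrho>0$ at every boundary point. Hence $L_s$ contains the ball with center $\xi-s\varrho p$ and radius $s\varrho$. Using $h\le\delta s^2$, for small $\delta$ we have $\nu h/2\le\varrho$ and
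\[
\begin{aligned}
|\xi^+-\xi+s\varrho p|^2&\le s^2\varrho^2-\tfrac32s^2\varrho\nu h+C\delta s^2h\\
&\le(s\varrho-s\nu h/2)^2 .
\end{aligned}
\]
Thus $\xi^++\frac12s\nu h\BB\subset L_s$. By \eqref{gap}, replacing $s$ by $s'=(1-a_\ell h)s$ lowers the support function of $L_s$ on unit vectors by at most $2\Lambda a_\ell hs\le\frac12s\nu h$. Therefore $\xi^+\in L_{s'}$, which is \eqref{test}.
\end{IEEEproof}

\begin{lemma}\label{l6}
For $\eta\in(0,1]$, at most $C\eta^{2-6n}$ samples fail with $V_k\ge\eta$.
\end{lemma}

\begin{IEEEproof}
At most $\delta^{-2}\eta^{-4}$ samples have $h_k>\delta\eta^2$. Among the others, take two such failures $k<k'$ in one epoch, and let $\theta$ and $\tilde\theta$ be the hypotheses in force during them. All optimistic hypotheses used between them belong to the convex set $\Theta_{k+1}$. The first of these updates has weight at least $\eta$. Hence
\[
\tilde\theta=(1-\gamma')\theta+\gamma'\theta',\qquad\theta'\in\Theta_{k+1},\quad\gamma'\ge\eta .
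\]
Since sample $k$ failed, Lemma~\ref{l5} gives $|\theta-\theta'|>\delta\eta$. So $|\theta-\tilde\theta|>\delta\eta^2$. A fixed bounded subset of $\mathbb R^{3n-1}$ holds at most $C\eta^{-2(3n-1)}$ points with this separation, and there are at most $\ell^*$ epochs.
\end{IEEEproof}

These estimates lead to the main result.

\begin{theorem}\label{main}
Apply the MGC to \eqref{plant}, with constant nonzero gains and exact state measurements. Let Assumptions \ref{a1} and \ref{a2} hold. Let $R^*<\infty$, which is automatic if $\JJ=\emptyset$. For every $\rho>0$ there are $C,a>0$ such that the following hold whenever $|z(0)|\le\rho$, for every disturbance in $W$.
\begin{enumerate}
\item The input respects its limits, and $|z(t)|\le C$ for all $t$.
\item For each $\eta\in(0,1]$ there is a set of at most $C\eta^{2-6n}$ restart instants, containing $0$, such that for all $t\ge0$
\begin{multline}\label{est}
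(|e(t)|-R^*)_++\sum_{j\in\JJ}\dist(x_j(t),I_j)\\
\le\eta+C\exp\big(-a(t-\tau(t))\big).
\end{multline}
Here $\tau(t)$ is the latest restart not after $t$.
\item $\limsup_{t\to\infty}|e(t)|\le R^*$, and $\dist(x_j(t),I_j)\to0$ for $j\in\JJ$.
\end{enumerate}
Moreover, $R^*=\min\{r(K):(\theta^*,K)\text{ is admissible}\}$.
\end{theorem}

\begin{IEEEproof}
We first prove 1)--3) with $r^*$ in place of $R^*$, for any admissible $(\theta^*,K^*)$.

\emph{Boundedness.} Over a bounded time, \eqref{plant} maps bounded sets of $z$ to bounded sets. During a probe, $\dot\xi_n^*$ has a fixed sign and modulus at least $m^*$. By \eqref{normal}, every $|x_j|$ with $j\ge2$ then tends to infinity, uniformly in $w$ and over bounded sets of starting states. A probe started in a bounded set therefore has bounded duration.

Call the probes and the failures with $V_k\ge1$ \emph{events}. By Lemmas \ref{l4} and \ref{l6}, their number is bounded. A failure with $V_k<1$ ends in a fixed bounded set of $z$, and a success does not increase $V$. Between events, each sampling instant is reached by a run of successes that starts after the last event or after a failure with $V_k<1$. For pairs in $\Omega_{\ell^*}$, bounds on $V$ and on $z$ imply each other uniformly. A bound on $z$ up to the end of one event thus gives a bound up to the end of the next, or for all time if there is none. Induction over the events proves 1).

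\emph{Exponential estimate.} By \eqref{gap},
\[
K+s\ell\BB\subset L_s\subset K+2s\Lambda\BB .
\]
Together with 1), this gives along the solution
\begin{equation}\label{equiv}
C^{-1}V(\xi)\le\dist(\xi,K)\le CV(\xi).
\end{equation}
Declare as restarts the instant $0$, both ends of each probe, both ends of each sample with $h_k>\delta\eta^2$, and the end of each failure with $V_k\ge\eta$. Probes of length zero are included. There are at most $C\eta^{2-6n}$ restarts. On sample $0$, on probes, and on samples with $h_k>\delta\eta^2$, the difference $t-\tau(t)$ is bounded, so \eqref{est} follows from 1).

Now let $t$ lie in any other sample $k$. Each sample $i$ between $\tau(t)$ and $t_k$ belongs to the same epoch and has $h_i\le\delta\eta^2$. It either succeeds or fails with $V_i<\eta$.

Suppose they all succeed. By 1) and \eqref{test}, the state is outside $L$ only for a bounded initial time. Afterwards each sample multiplies $V$ by at most $\exp(-a_\ell h_i)$. So $V_k\le C\exp(-a(t_k-\tau(t)))$, where $a=\min_{\ell\le\ell^*}a_\ell$.

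Otherwise, let $i$ be the last failure. During sample $i$, $\xi$ moves by at most $Ch_i$. The update \eqref{upd} has $\gamma<\eta$, so it moves $\xi$ and $K$ by at most $C\eta$. By \eqref{equiv}, $V_{i+1}\le C\eta$, and hence $V_k\le C\eta$.

In both cases,
\[
\dist(\xi(\theta,t),K)\le C\eta+C\exp\big(-a(t-\tau(t))\big).
\]
Now use $\xi_1=e$, \eqref{rad}, admissibility, and $|A_j|\ge1/\ell^*$. Replacing $\eta$ by $\eta/C$ gives 2). Since the restarts are finite in number for each $\eta$, 3) follows.

\emph{Optimality.} The MGC is itself an informed strategy. So 3) shows that $R^*\le r(K^*)$ for every admissible $(\theta^*,K^*)$. If $\JJ=\emptyset$, \eqref{up} then gives $R^*<\infty$. Whenever $R^*<\infty$, Lemma~\ref{l3} lets us choose $K^*$ with $r^*=R^*$.
\end{IEEEproof}

\begin{remark}
The constants in this proof use only $h_k\le1$ and the count of samples with $h_k>\delta\eta^2$. With a constant period $h\le\delta$, the choice $\eta=\sqrt{h/\delta}$ therefore gives $\limsup|e|\le R^*+C\sqrt h$.
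\end{remark}

\section{Analytical Results for the MGC-Applied Actuation Mechanisms}
In this section Assumptions \ref{a1} and \ref{a2} hold and $\JJ=\emptyset$. Combine Theorem~\ref{main} with \eqref{up}, and with \eqref{low} at $T^{n-j}=n!B_j^*/(j!\,m^*)$. This gives
\begin{equation}
C_n^{-1}\Psi\le R^*\le C_n\Psi,\quad
\Psi=\max_{j<n}B_j^*\Big(\frac{B_j^*}{m^*}\Big)^{\frac{j}{n-j}} .
\end{equation}
In particular, $e(t)\to0$ if the mismatched terms $w_1,\dots,w_{n-1}$ are constant, whatever their size and however the matched term varies within the margin.

\subsection{Case 1: Torque-Commanded Axis}
For $n=2$, the position--velocity system of \cite{grc}, the MGC attains
\begin{equation}\label{two}
R^*=(B_1^*)^2/m^* .
\end{equation}
This value is an elementary braking computation. Write $B=B_1^*$, $m=m^*$, and $R=B^2/m$, with $B>0$. Inequality \eqref{low} at $T=2B/m$ gives $R^*\ge R$. For the converse, let $K$ be defined by
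\[
-R+\frac{(\xi_2-B)^2}{2m}\le\xi_1\le R-\frac{(\xi_2+B)^2}{2m}.
\]
On $K$ we have $|\xi_2|\le B$. The two arcs have normals $(1,(\xi_2+B)/m)$ and $(-1,(\xi_2-B)/m)$, and both give $H_{\theta^*}\le0$. At each corner, the two normals lie in a common half-plane $\pm p_2\ge0$, where $H_{\theta^*}$ is sublinear in $p$. So $K$ is a barrier of radius $R$.

\begin{remark}
Restarts cannot be removed from \eqref{est}. Take $n=2$, $\alpha=(1,1)$, $|u|\le1$, and $y=0$. A controller that attains $R^*$ on every plant gives $e\to0$ for the constant disturbance $w=(-1,0)$. Since $\dot e=x_2-1$ is Lipschitz, $x_2\to1$. Now switch $w_1$ to $+1$ at a late time $T$. This is allowed for $W=[-1,1]\times\{0\}$, where $R^*=1$ by \eqref{two}. Since $\dot x_2\ge-1$, we get $e(T+2)\ge2-o(1)$ as $T\to\infty$. Hence, for $\eta<1$, no bound $|e|\le R^*+\eta+C\exp(-at)$ holds uniformly in the disturbance.
\end{remark}

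\subsection{Case 2: Voltage-Driven EDA}
Consider \eqref{eda} with a constant set point and $|u|\le U$. Let $f_L$ vary in an interval of half-width $\Delta>0$. Treat $R_ai+k_e\dot x_L$ as an uncertainty bounded in modulus by $U_0<U$. Then $B_1^*=0$, $B_2^*=\Delta/M$, and $m^*=k_t(U-U_0)/(ML_a)$. The radius attained by the MGC satisfies
\begin{equation}
\frac83\Psi\le R^*\le\frac92\Psi,\qquad
\Psi=\frac{\Delta^3L_a^2}{Mk_t^2(U-U_0)^2}.
\end{equation}
The lower bound is \eqref{low} at $T=4B_2^*/m^*$. For the upper bound we use Stechkin's three-point difference formula \cite{stechkin}. Put $T=3B_2^*/m^*$, start from $\xi^*=0$, and set $d_2=0$ for negative times. An informed strategy can impose
\[
\dot\xi_3^*(t)=\frac{-8d_2(t)+9d_2(t-T)-d_2(t-3T)}{6T},
\]
because the right side has modulus at most $m^*$. Then $e$ is the convolution of $d_2$ with a kernel equal to $t-2t^2/(3T)$ on $[0,T]$, to $(t-3T)^2/(12T)$ on $[T,3T]$, and to zero afterwards. This kernel is nonnegative with integral $T^2/2$. Hence $|e|\le B_2^*T^2/2=\frac92\Psi$.

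\section{Conclusion}
For saturated actuator chains with constant gains, measured state, interval-bounded uncertainties, and a positive input margin, ignorance of the model costs nothing in worst-case ultimate accuracy. One controller attains the known-plant minimax radius from every initial state.

Optimality is relative to the interval class $W$, so a controller that knows more about the functions $F_j$ may do better. The MGC stores its data, switches between the input limits, and optimizes over convex sets, and no complexity bound is claimed. Inner limits may be exceeded during probes and transients. Measurement noise, time-varying gains, and experiments are not addressed.

\begin{thebibliography}{99}
\bibitem{grc} M.~Heydari Shahna and J.~Mattila, ``Model-free generic robust control for servo-driven actuation mechanisms with layered insight into energy conversions,'' in \emph{Proc. ACC}, 2025, arXiv:2409.11828.
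\bibitem{berger} T.~Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024, arXiv:2202.05494.
\bibitem{trakas} P.~S. Trakas and C.~P. Bechlioulis, ``Output feedback adaptive performance control,'' arXiv:2608.15758, 2026.
\bibitem{ni} J.~Ni, X.~Huang, G.~A. Rovithakis, and Y.~Yan, ``Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme,'' arXiv:2609.00827, 2026.
\bibitem{dong} Y.~Dong, Z.~Guo, and T.~Berger, ``Prescribed-performance tracking under limited and degraded actuation,'' arXiv:2611.40837, 2026.
\bibitem{teel} A.~R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Syst. Control Lett.}, vol.~18, pp. 165--171, 1992.
\bibitem{wang} X.~Wang, A.~Saberi, A.~A. Stoorvogel, and H.~F. Grip, ``Control of a chain of integrators subject to actuator saturation and disturbances,'' \emph{Int. J. Robust Nonlinear Control}, vol.~22, 2012.
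\bibitem{chitour} Y.~Chitour, M.~Harmouche, and S.~Laghrouche, ``$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design,'' \emph{SIAM J. Control Optim.}, vol.~53, no.~4, pp. 2406--2423, 2015.
\bibitem{sok13} V.~F. Sokolov, ``Robust tracking with unknown upper bounds on the perturbations and measurement noise,'' \emph{Autom. Remote Control}, vol.~74, no.~1, pp. 76--89, 2013.
\bibitem{sok21} V.~F. Sokolov, ``Adaptive optimal tracking of a discrete-time minimum-phase plant under output uncertainty'' (in Russian), \emph{Avtomat. i Telemekh.}, no.~8, 2021.
\bibitem{ho21} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021, arXiv:2103.11055.
\bibitem{ho26} D.~Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
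\bibitem{ffy} V.~N. Fomin, A.~L. Fradkov, and V.~A. Yakubovich, \emph{Adaptive Control of Dynamic Plants} (in Russian). Nauka, 1981.
\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{bm} F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.
\bibitem{korobov} V.~I. Korobov, ``A general approach to the solution of the bounded control synthesis problem in a controllability problem,'' \emph{Mat. Sb.}, vol. 109(151), pp. 582--606, 1979.
\bibitem{nguyen} H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd, ``Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints,'' \emph{Automatica}, vol.~49, no.~9, 2013.
\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge Univ. Press, 2014.
\bibitem{stechkin} S.~B. Stechkin, ``Best approximation of linear operators,'' \emph{Math. Notes}, vol.~1, pp. 91--99, 1967.
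\end{thebibliography}

\end{document}
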